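\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[numbers]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\DeclareMathOperator*{\E}{\mathbb E}
\let\Pr\relax
\DeclareMathOperator*{\Pr}{\mathbb P}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\Sym}{Sym}
\DeclareMathOperator{\KL}{KL}
\newcommand{\h}{\widehat}
\newcommand{\e}{\epsilon}
\newcommand{\Rset}{\mathbb R}
\newcommand{\sD}{\mathcal D}
\newcommand{\sF}{\mathcal F}
\newcommand{\sG}{\mathcal G}
\newcommand{\sH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\Nin}{\cN_{\mathrm{in}}}

\title{Converses to Relative Deviation Margin Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give necessary and sufficient conditions for a margin bound to hold for a given hypothesis set and a given distribution. First, every true relative deviation margin bound can be proven by ghost-sample symmetrization of a surrogate loss, with arbitrarily small relative slack and a constant factor more samples. This extends to all integrable losses. Second, margin bounds are characterized by a one-sided empirical covering number, which is never larger than the usual $\ell_\infty$ covering number. Third, the corresponding characterization by a small Rademacher complexity is false: once the symmetrized term is multiplied by any constant larger than one, some true margin bounds cannot be proven with any surrogate, at any sample size.
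\end{abstract}

\section{Introduction}

A margin bound states that, with high probability over a sample $S$ of size $m$,
\begin{equation}
\label{eq:margin}
R(h)\le \h R^\rho_S(h)+\e(h)\qquad\text{for all }h\in\sH,
\end{equation}
where $R(h)$ is the generalization error and $\h R^\rho_S(h)$ the empirical margin loss. Cortes, Mohri and Suresh \cite{CMS} proved such bounds in relative deviation form, for general hypothesis sets and with distribution-dependent complexity terms. Their proofs introduce a ghost sample and a surrogate lying below the margin loss. They then control the surrogates by covering numbers or by Rademacher complexity.

These are sufficient conditions. This paper asks whether they are necessary. If \eqref{eq:margin} holds for a particular hypothesis set and distribution, for whatever reason, does it have a proof of this kind?

The margin makes the question delicate. Let $R^\rho(h)$ be the expected margin loss. Then
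\[
R(h)-\h R^\rho_S(h)=\big[R^\rho(h)-\h R^\rho_S(h)\big]-\big[R^\rho(h)-R(h)\big].
\]
A margin bound typically holds because the second bracket compensates for the first, which need not tend to zero. An estimate of the first bracket up to a constant factor therefore does not decide even whether the difference vanishes asymptotically.

We answer the question for each of the three tools. Symmetrization is complete (Section~\ref{sec:sym}). So are covering numbers, provided the covers are one-sided (Section~\ref{sec:cov}). Rademacher bounds that lose any constant factor over symmetrization are not (Section~\ref{sec:rad}). Section~\ref{sec:unb} treats unbounded losses, and Section~\ref{sec:app} derives an entropy criterion for the asymptotic validity of margin bounds.

\subsection{Previous work and our contributions}

\textbf{Tightness of margin bounds:} Matching upper and lower bounds are known for halfspaces and for voting over finite classes \cite{GKL,LS1,LS2}. Uniform convergence at the optimal fat-shattering scale and rate was obtained recently \cite{AMMSW,AHMW}. These results are tight for a worst-case distribution. Distribution-specific rates are known for linear classifiers under sub-Gaussian assumptions \cite{SST}.
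\textit{Our contribution:} converses that hold for every hypothesis set, distribution and sample size. We know of no earlier result of this kind for margin bounds.

\textbf{Necessary conditions for uniform convergence:} Vapnik and Chervonenkis \cite{VC} showed that the one-sided deviation of a bounded class tends to zero exactly when the class can be approximated from below by classes of small entropy. Surrogates also underlie the small-ball method \cite{Men} and derandomization arguments \cite{NDR}.
\textit{Our contribution:} with a margin, approximation by a fixed class of small complexity is no longer necessary (Theorem~\ref{th:rad}). We identify the covering number that replaces it and give finite-sample bounds in both directions (Theorem~\ref{th:cov}).

\textbf{Structure of empirical processes:} The Bernoulli theorem of Bednorz and Lata{\l}a \cite{BL} led to descriptions of two-sided empirical processes \cite{BM,Tal}, and Park and Pham \cite{PP} described positive ones. These theorems lose universal factors.
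\textit{Our contribution:} a one-sided converse with leading coefficient one and arbitrary offsets (Theorem~\ref{th:sym}). Its first step adapts the method of Bednorz and Martynek \cite{BM}. The main step is a new interpolation argument that recovers the constant lost in the first.

Our surrogates depend on the distribution. The results identify which bounds are true and how they can be proven; they do not give bounds computable from the sample alone.

\section{Symmetrization}
\label{sec:sym}

Let $\sD$ be a distribution on a standard Borel space. We write $R(f)$ for the mean of a function $f$ and $\h R_S(f)$ for its average over a sample $S$. Families of functions are nonempty and countable, and $C$ denotes a universal constant that may change from line to line. In classification $z=(x,y)$ with $y\in\{-1,+1\}$, and for $\rho>0$ we set
\[
b_h(z)=1_{yh(x)<\rho},\qquad R(h)=\Pr[yh(x)\le0],\qquad R^\rho(h)=R(b_h),\qquad \h R_S^\rho(h)=\h R_S(b_h).
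\]
The empirical error is denoted by $\h R_S(h)$.

For a family $\sF$ of integrable functions and real targets $c=(c_f)_{f\in\sF}$, define
\[
\Gap_m(\sF,c)=\E_{S\sim\sD^m}\sup_{f\in\sF}\big[c_f-\h R_S(f)\big],\qquad
\Delta_m(\sF)=\E_{S\sim\sD^m}\sup_{f\in\sF}\big[R(f)-\h R_S(f)\big]_+ .
\]
Margin bounds correspond to $f=b_h$ and $c_f=R(h)-\e(h)$. By Jensen's inequality, $\Gap_m$ is nonincreasing in $m$. A \emph{surrogate family} $\sG=(g_f)_{f\in\sF}$ consists of integrable functions with $g_f\le f$. Its symmetrized bound is
\[
\Sym_n(\sG,c)=\E_{T,T'\sim\sD^n}\sup_{f\in\sF}\big[c_f-R(g_f)+\h R_{T'}(g_f)-\h R_T(g_f)\big].
\]
The random part has the law of the Rademacher process $\frac1n\sum_i\sigma_i(g_f(z_i')-g_f(z_i))$. Jensen's inequality in $T'$ gives $\Gap_n(\sF,c)\le\Sym_n(\sG,c)$ for every surrogate family. Our main theorem reverses this inequality.

\begin{theorem}[Symmetrization is complete]
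\label{th:sym}
Let $\sF$ be a family of integrable functions, let $c$ be arbitrary, and fix $m\ge1$ and $\eta\in(0,1]$. For every $n\ge C\eta^{-7}m$, there is a surrogate family $\sG$ such that
\[
\Gap_n(\sF,c)\le\Sym_n(\sG,c)\le\Gap_m(\sF,c)+\eta\,\Delta_m(\sF).
\]
\end{theorem}

The proof is in Appendix~\ref{app:sym} and rests on two lemmas. The first removes a component whose deviations become negligible on a larger sample. It leaves a remainder that is bounded in $L_1$, with an unspecified constant.

\begin{lemma}
\label{lem:core}
Let $\sF$ be a finite family of bounded functions and $\Delta=\Delta_m(\sF)$. There are bounded functions $\kappa_f$ such that $R(|f-\kappa_f|)\le C\Delta$ for all $f$ and, for all $n\ge m$,
\[
\E_{T\sim\sD^n}\max_f\big|\h R_T(\kappa_f)-R(\kappa_f)\big|\le C\Delta\sqrt{m/n}.
\]
\end{lemma}

The second lemma handles the remainder with leading coefficient one.

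\begin{lemma}
\label{lem:sharp}
Let $r=(r_f)_{f\in\sF}$ be a finite family of bounded functions and let $p>0$ satisfy $\max_fR(|r_f|)\le p$ and $\Delta_m(r)\le p$. Let $1/s\ge4$ be an integer, $m'=m/s^2$ and $n\ge4m/s^7$. For every $c$, there is a surrogate family $\gamma$ for $r$ with
\[
\Sym_n(\gamma,c)\le\Gap_{m'}(r,c)+200\,sp .
\]
\end{lemma}

To prove it, we cut the range of $r$ into dyadic layers and process them from the largest to the smallest. On each layer we select random points at which the function lies below a low posterior quantile. These quantiles define the surrogate. We then move the part of the function above the quantile off the sample and onto the selected points, one point at a time, and show that the supremum barely increases. The layers are a form of Talagrand's chopping maps \cite{Tal}. Bayesian planting of this general kind appears in \cite{MNSZ}.

We can now state the converse for relative deviation margin bounds. Its condition on $\e$ only asks that the bound be no smaller than the fluctuation of a single hypothesis.

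\begin{corollary}
\label{cor:margin}
Fix $\eta\in(0,\frac12]$. Suppose that $\e(h)\ge\sqrt{R(h)/m}+1/m$ for all $h$ and that \eqref{eq:margin} holds with probability at least $1-\eta^2$. Let $B(h)=R^\rho(h)-R(h)+\e(h)$. For every $n\ge C\eta^{-7}m$, there are surrogates $g_h\le b_h$ with
\begin{equation}
\label{eq:cert}
\E_{T,T'\sim\sD^n}\sup_{h\in\sH}\frac{R(h)-\e(h)-R(g_h)+\h R_{T'}(g_h)-\h R_T(g_h)}{B(h)}\le4\eta .
\end{equation}
Conversely, \eqref{eq:cert} implies that, with probability at least $1-e^{-\eta^2n/(8m)}$,
\[
R(h)\le\h R^\rho_T(h)+\e(h)+5\eta B(h)\qquad\text{for all }h\in\sH .
\]
\end{corollary}

\begin{proof}
Take $f_h=b_h/B(h)$ and $c_h=R(f_h)-1=(R(h)-\e(h))/B(h)$. Since $R^\rho(h)\le R(h)+B(h)\le2mB(h)^2$, we have $R(f_h^2)\le2m$. Let $Z_l=\sup_h[c_h-\h R_S(f_h)]$ for $S\sim\sD^l$, and let $Z_l^{(i)}$ be its value when $z_i$ is replaced by an independent copy. Evaluating $Z_l^{(i)}$ at near-maximizers for $Z_l$ gives
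\[
\sum_i\E\big[(Z_l-Z_l^{(i)})_+^2\mid S\big]\le2m/l .
\]
By the Efron--Stein inequality, $(Z_m)_+$ has variance at most $2$. It vanishes with probability at least $1-\eta^2$, so Cauchy--Schwarz gives $\E(Z_m)_+\le2\eta$. Hence $\Gap_m\le2\eta$ and $\Delta_m\le2$, and Theorem~\ref{th:sym} gives \eqref{eq:cert}.

Conversely, \eqref{eq:cert} gives $\E Z_n\le4\eta$. When the sum displayed above is at most $v$, the exponential Efron--Stein inequality \cite{BLM} gives $\Pr[Z_n>\E Z_n+t]\le e^{-t^2/(4v)}$. Take $t=\eta$ and $v=2m/n$.
\end{proof}

We do not claim that the exponent $7$ is optimal, but some polynomial dependence on $1/\eta$ is needed. The following is proven in Appendix~\ref{app:rad}.

\begin{proposition}
\label{prop:poly}
For all $2\le m\le n$, there are a distribution and a family of binary functions for which, with $c=0$, the conclusion of Theorem~\ref{th:sym} requires $n\ge m/(25\eta)$.
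\end{proposition}

\section{Converse margin bounds -- Covering numbers}
\label{sec:cov}

A relative deviation bound can be split according to the sizes of the error and of the margin loss. We consider one such part: throughout this section,
\[
a\le R(h)\le R^\rho(h)\le p\qquad\text{for all }h\in\sH .
\]
A margin bound is then a lower bound on $\inf_h\h R^\rho_S(h)$ by a value close to $a$. Let $L_m=\E_{S\sim\sD^m}\inf_h\h R_S^\rho(h)$.

Fix a sample $W$ of size $n$ and $c,\gamma>0$. A vector $k\in[0,1]^n$, viewed as a function on $W$, \emph{covers $h$ from inside} if
\[
\h R_W(k)\ge c\qquad\text{and}\qquad\h R_W\big(k(1-b_h)\big)\le\gamma .
\]
Thus $k$ has enough mass, and almost all of it lies on margin violations of $h$. It need not contain the errors of $h$. Let $\sH_W=\{h\in\sH\colon\h R_W(h)\ge c,\ \h R^\rho_W(h)\le2p\}$. The \emph{inner covering number} $\Nin(c,\gamma,W)$ is the least $K\ge1$ for which some random vector covers each $h\in\sH_W$ from inside with probability at least $1/K$.

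This is a fractional covering number. There are at most $2^n$ patterns $b_h$ on $W$, so $\lceil nK\rceil$ independent draws give an ordinary cover with positive probability. Moreover, $\Nin$ is at most the $\ell_\infty$ covering number, at any radius below $\rho/2$, of the hypotheses truncated to $[-\rho,\rho]$. To see this, map each center $v$ to $k=1_{yv(x)<\rho/2}$.

\begin{theorem}[Inner covering numbers are complete]
\label{th:cov}
Fix $\eta\in(0,\frac12]$, $c>0$ and $\gamma\in(0,p]$, and let $W\sim\sD^n$.

(i) If $c\le a-2\eta p$, $n\ge8/(\eta^2p)$ and $1\le\ell\le\eta n$, then for all $K\ge1$ and $t>0$,
\[
\Pr_{S\sim\sD^\ell}\Big[\inf_h\h R^\rho_S(h)<c-\frac{\gamma n}{\ell}-t\Big]\le2\Pr\big[\Nin(c,\gamma,W)>K\big]+2Ke^{-\ell t^2/(2c)} .
\]

(ii) If $c\le L_m-2\eta p$, $pm\ge1$ and $n\ge m/\eta$, then with probability at least $1-e^{-\lfloor n/m\rfloor\eta^2/4}$,
\[
\log\Nin(c,\gamma,W)\le50\,p^2m/\gamma .
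\]
\end{theorem}

The proof is in Appendix~\ref{app:cov}. Part (i) follows the ghost-sample argument of \cite{Bar,CMS}. Part (ii) builds the cover from the increments of a potential function, in the spirit of the container method \cite{BMS,ST}. Its bound does not grow with $n$.

The two parts match. Let $1/\eta$ be an integer and $pm\ge1$, and suppose that $c=\min(a,L_m)-2\eta p$ is positive. Take $n=120\eta^{-5}m$, $\ell=\eta n$, $\gamma=\eta^2p$ and $t=\eta p$. Inserting (ii) into (i) proves
\[
\inf_h\h R^\rho_S(h)\ge\min(a,L_m)-4\eta p
\]
with probability at least $1-4e^{-10/\eta^2}$ at sample size $120\eta^{-4}m$. The loss in sample size does not depend on $p$ and involves no logarithm.

\section{Converse margin bounds -- Rademacher complexity}
\label{sec:rad}

Peeling and localization arguments, including those of \cite{CMS}, multiply the symmetrized term by a constant. To measure the effect, define for surrogates $g_h\le b_h$
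\[
\Sym^\lambda_n(\sG)=\E_{T,T'\sim\sD^n}\sup_{h\in\sH}\Big[R(h)-R(g_h)+\lambda\big(\h R_{T'}(g_h)-\h R_T(g_h)\big)\Big].
\]
Theorem~\ref{th:sym} shows that the coefficient $\lambda=1$ is complete. No larger coefficient is.

\begin{theorem}[The coefficient one is critical]
\label{th:rad}
For every $\e\in(0,\frac14)$ and $\rho>0$, there are $\sD$, $\sH$ and $c_\e>0$ with the following properties.

(i) For all $m$, with probability at least $1-3e^{-c_\e m}$, every $h\in\sH$ satisfies $R(h)\le\h R^\rho_S(h)$.

(ii) For all $n$, all $\lambda\ge1$ and all surrogate families $\sG$,
\[
\Sym_n^\lambda(\sG)\ge\frac{\min(\lambda,2)-1}{2}-2\e .
\]
\end{theorem}

The proof is in Appendix~\ref{app:rad}. Each hypothesis in the example can memorize a sample from either half of the space, but none can memorize both halves of one sample.

Take $\lambda=2$ in (ii). It follows that every family sandwiched between the zero-one loss and the margin loss has Rademacher complexity at least $\frac18-\frac\e2$ at every sample size. Yet, by (i), the margin bound holds with no complexity term at all.

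\section{Converse bounds for unbounded loss functions}
\label{sec:unb}

Theorem~\ref{th:sym} requires only integrability, so it applies after any normalization. Let $L(h,\cdot)$ be an integrable loss with mean $\mathcal L(h)$ and empirical mean $\h{\mathcal L}_S(h)$, and let $w(h)>0$. The $\alpha$-moment bounds of \cite{CMS} use $w(h)=(\E[L(h,z)^\alpha]+\tau)^{1/\alpha}$ and an additive margin $\rho\ge0$. Let
\[
\e_m(\rho)=\E_{S\sim\sD^m}\sup_h\frac{[\mathcal L(h)-\rho-\h{\mathcal L}_S(h)]_+}{w(h)}.
\]

\begin{corollary}
For $\eta\in(0,1]$ and $n\ge C\eta^{-7}m$, there are surrogates $g_h\le L(h,\cdot)$ with
\[
\E_{T,T'\sim\sD^n}\sup_h\frac{\mathcal L(h)-\rho-R(g_h)+\h R_{T'}(g_h)-\h R_T(g_h)}{w(h)}\le\e_m(\rho)+\eta\,\e_m(0).
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:sym} to $f_h=L(h,\cdot)/w(h)$ and $c_h=(\mathcal L(h)-\rho)/w(h)$.
\end{proof}

\section{Applications}
\label{sec:app}

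Our results yield a margin counterpart of the entropy criterion of Vapnik and Chervonenkis. Write $\Nin^a$ for the inner covering number of $\{h\in\sH\colon R(h)\ge a\}$ with $p=1$, and set $\Nin^a=1$ if this set is empty.

\begin{corollary}
For every $\sH$, $\sD$ and $\rho>0$, the following are equivalent.
\begin{enumerate}
\item[(a)] $\sup_h[R(h)-\h R^\rho_S(h)]_+\to0$ in probability as $m\to\infty$.
\item[(b)] $\lim_n\inf_\sG\Sym^1_n(\sG)\le0$.
\item[(c)] For all $0<c<a\le1$ and $\gamma\in(0,1]$, $\frac1n\log\Nin^a(c,\gamma,W)\to0$ in probability.
\item[(d)] For all such parameters, $\Nin^a(c,\gamma,W)$ is bounded in probability as $n\to\infty$.
\end{enumerate}
\end{corollary}

\begin{proof}
Use the targets $c_h=R(h)$. By McDiarmid's inequality, (a) is equivalent to $\lim_m\Gap_m\le0$. Since $\Delta_m\le1$, Theorem~\ref{th:sym} shows that this limit equals the one in (b).

For the hypotheses with $R(h)\ge a$ we have $L_m\ge a-\Gap_m$. Thus (a) implies (d), by Theorem~\ref{th:cov}(ii) with $\eta=(a-c)/3$ and a fixed large $m$. Clearly (d) implies (c).

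Assume (c), and apply Theorem~\ref{th:cov}(i) with $c=a-2\eta$, $\gamma=\eta^2$, $\ell=\lfloor\eta n\rfloor$, $t=\eta$ and $K=e^{\eta^3n/4}$. With probability tending to one, $R(h)\ge a$ implies $\h R_S^\rho(h)\ge a-5\eta$. This is trivial when $a\le2\eta$. Letting $a$ range over the multiples of $\eta$ bounds the supremum in (a) by $6\eta$.
\end{proof}

\section{Conclusion}

Symmetrization of a surrogate and one-sided covering numbers account for all margin bounds, up to a small fraction of the margin loss and a constant factor in the sample size. Small Rademacher complexity does not. It remains open to determine the optimal power of $1/\eta$ in Theorem~\ref{th:sym}, which lies between $1$ and $7$, and to describe the optimal surrogates for specific hypothesis sets such as neural networks.

\appendix

\section{Symmetrization}
\label{app:sym}

Let $\beta_\tau$ denote truncation to $[-\tau,\tau]$. We use the entropy inequality $\E_Q\varphi\le\KL(Q\|P)+\log\E_Pe^\varphi$. As in \cite{XR}, it implies that for random variables $X,U$ and bounded $\varphi$,
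\begin{equation}
\label{eq:dv}
\E\varphi(X,U)\le I(X;U)+\E_U\log\E_{X'}e^{\varphi(X',U)},
\end{equation}
where $I$ is the mutual information and $X'$ is an independent copy of $X$.

\subsection{Proof of Lemma~\ref{lem:core}}

We use the Bernoulli theorem \cite{BL}, combined with the majorizing measure theorem \cite{Tal}, in the following form.

\begin{quote}
Let $(x_f)$ be a finite family in $\Rset^m$ with $\E_\sigma\max_f\langle\sigma,x_f\rangle\le b$. Then $x_f=u_f+v_f$ with $\|u_f\|_1\le Cb$, and there are nested partitions $\mathcal A_l$ of the index set, with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, such that $\sum_{l\ge0}2^{l/2}\delta_l(f)\le Cb$ for all $f$. Here $\delta_l(f)$ is the Euclidean diameter of the set of $v_{f'}$ with $f'$ in the cell $\mathcal A_l(f)$.
\end{quote}

If $\Delta=0$, each $f$ is almost surely constant and $\kappa_f=f$ works. Otherwise, center the functions, adjoin the zero function, and rescale so that $m\Delta=1$. Then $\E\max_f(-\sum_{i\le m}f(z_i))=1$, and $\E(\sum_if(z_i))_+\le1$ for each $f$. For $j\ge0$ and a distribution $\nu$ on $\sF$, put
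\[
\phi_j(x)=\min(4^jx^2,1),\quad d_j(f,f')=mR(\phi_j(f-f')),\quad A_j^\nu(f)=-\log\sum_{f'}\nu(f')e^{-d_j(f,f')/2}.
\]

\paragraph{Step 1: a random subfamily of bounded width.}
For $S\sim\sD^m$, let $\sF_S=\{f\colon\sum_if(z_i)\le4\}$ and $b_S=\E_\sigma\max_{f\in\sF_S}\sum_i\sigma_if(z_i)\ge0$. We have
\[
\sum_i\sigma_if(z_i)=\sum_if(z_i)-2\sum_{i\colon\sigma_i=-1}f(z_i).
\]
Since the functions are centered, Jensen's inequality gives $\E b_S\le4+2=6$. Redefine $\sF_S$ to be empty when $b_S>24$. By Markov's inequality, each $f$ belongs to $\sF_S$ with probability at least $1/2$.

\paragraph{Step 2: a prior.}
We show that some $\nu$ satisfies
\begin{equation}
\label{eq:prior}
\max_f\sum_{j\ge0}2^{-j}A^\nu_j(f)\le C .
\end{equation}
The sum is convex and continuous in $\nu$. By the minimax theorem, it suffices to prove that $\sum_f\pi(f)\sum_j2^{-j}A^\pi_j(f)\le C$ for every distribution $\pi$. Put
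\[
d_j^S(f,f')=\sum_i\phi_j(f(z_i)-f'(z_i)),\qquad A_j^S(f)=-\log\sum_{f'}\pi(f')e^{-d^S_j(f,f')}\ge0 .
\]
Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\E e^{-A_j^S(f)}\le e^{-A_j^\pi(f)}$. Jensen's inequality, conditionally on $f\in\sF_S$, gives
\[
A_j^\pi(f)\le\log2+2\E\big[A_j^S(f)1_{f\in\sF_S}\big].
\]
It remains to bound $\sum_{f\in\sF_S}\pi(f)\sum_j2^{-j}A_j^S(f)$ for fixed $S$.

Apply the Bernoulli theorem to the vectors $(f(z_i))_{i\le m}$, $f\in\sF_S$. Let $w_j(f)=\sum_i\phi_j(u_{f,i})$, so that $\sum_j2^{-j}w_j(f)\le4\|u_f\|_1\le C$. Let $l_j(f)$ be the least $l$ with $4^j\delta_l(f)^2\le2^l$. For fixed $j$, the cells $Q=\mathcal A_{l_j(f)}(f)$ partition $\sF_S$. Restrict the sum defining $A_j^S(f)$ to the cell $Q$ of $f$ and use Jensen's inequality:
\[
A_j^S(f)\le\log\frac1{\pi(Q)}+3\cdot2^{l_j(f)}+3w_j(f)+3\sum_{f'\in Q}\frac{\pi(f')}{\pi(Q)}w_j(f').
\]
A cell of level $l$ satisfies $\pi(Q)\log(1/\pi(Q))\le2^{l+1}\pi(Q)+e^{-2^{l+1}}$, and $\sum_l2^{2^l}e^{-2^{l+1}}<1$. Hence
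\[
\sum_{f\in\sF_S}\pi(f)A_j^S(f)\le1+\sum_{f\in\sF_S}\pi(f)\big(5\cdot2^{l_j(f)}+6w_j(f)\big).
\]
If $l_j(f)=l+1$, then $2^{-j}<2^{-l/2}\delta_l(f)$. Therefore $\sum_j2^{-j}2^{l_j(f)}\le2+4\sum_l2^{l/2}\delta_l(f)\le C$. This proves \eqref{eq:prior}.

\paragraph{Step 3: large values.}
For each $f$ we have $\E|\sum_if(z_i)|\le2$. Symmetrization and Khintchine's inequality give $\E(\sum_if(z_i)^2)^{1/2}\le6$. Thus $\sum_if(z_i)^2\le144$ with probability at least $1/2$. It follows that
\[
e^{-d_0(f,0)/2}\ge\E e^{-d_0^S(f,0)}\ge\tfrac12e^{-144},\qquad 6\ge\E\max_i|f(z_i)|\ge\tfrac m2R(|f|1_{|f|>12}).
\]
Consequently $d_0(f,0)\le C$ and $mR(|f-\beta_1(f)|)\le12+12\,d_0(f,0)\le C$.

\paragraph{Step 4: chaining.}
This step is a truncated form of PAC-Bayesian chaining \cite{AB}. Given $f$, let $f_0=0$. For $j\ge1$, draw $f_j$ independently from $\nu_{f,j}(f')\propto\nu(f')e^{-d_j(f,f')/2}$. Put $e_0(f)=d_0(f,0)$ and, for $j\ge1$,
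\[
e_j(f)=\KL(\nu_{f,j}\|\nu)+\E d_j(f,f_j)\le2A_j^\nu(f).
\]
Then $\sum_j2^{-j}e_j(f)\le C$. Define $\kappa_f$ by the first series below, and compare it with the second, which telescopes:
\[
\kappa_f=\sum_{j\ge0}\E\beta_{2^{1-j}}(f_{j+1}-f_j),\qquad
\beta_1(f)=\sum_{j\ge0}\E\big[\beta_{2^{-j}}(f-f_j)-\beta_{2^{-j-1}}(f-f_{j+1})\big].
\]
The $j$th integrands agree unless $\phi_j(f-f_j)+\phi_{j+1}(f-f_{j+1})\ge1$, and they always differ by at most $4\cdot2^{-j}$. Together with Step 3, this gives $mR(|f-\kappa_f|)\le C$.

Let $\lambda=\sqrt{m/n}\le1$ and $\psi_{f',f''}=\beta_1(2^{j-1}(f''-f'))$. Define
\[
Y_j=\sum_\pm\E_{f',f''}\exp\big(\pm\lambda n(\h R_T-R)(\psi_{f',f''})-mR(\psi_{f',f''}^2)\big),
\]
where $f',f''$ are independent with law $\nu$, except that $f'=0$ when $j=0$. Since $e^x\le1+x+x^2$ for $|x|\le1$, we have $\E_TY_j\le2$. Also $mR(\psi^2_{f',f''})\le d_j(f,f')+d_{j+1}(f,f'')$ for every $f$. The entropy inequality therefore gives, simultaneously for all $f$,
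\[
\lambda n\big|(\h R_T-R)(\E\psi_{f_j,f_{j+1}})\big|\le e_j(f)+e_{j+1}(f)+Y_j .
\]
Multiply by $2^{1-j}$ and sum over $j$. We obtain $\E\max_f|(\h R_T-R)(\kappa_f)|\le C/\sqrt{mn}=C\Delta\sqrt{m/n}$. \qed

\subsection{An exchange inequality}

For $y\in\Rset^\sF$ with $\sF$ finite, let $M(y)=\max_fy_f$. Real functions act on vectors coordinatewise. For a point process $\Pi$, let $\Pi(g)$ be the sum of $g$ over its points.

\begin{lemma}
\label{lem:ex}
(i) If $\psi$ and $\chi$ are nondecreasing, then for all $y,x\in\Rset^\sF$,
\[
M(y-\psi(x))+M(y-\chi(x))\le M(y-\psi(x)-\chi(x))+M(y).
\]
(ii) Let $r=(r_f)$ be bounded and $r=\sum_{l=1}^L\psi_l(r)$, with each $\psi_l$ nondecreasing. If $\Pi,\Pi_1,\dots,\Pi_L$ are independent Poisson processes of intensity $\mu\sD$, then
\[
\E M\Big(-\sum_l\Pi_l(\psi_l(r))\Big)\le\E M(-\Pi(r)).
\]
\end{lemma}

\begin{proof}
(i) Let $f$ and $f'$ attain the two maxima on the left. If $x_f\le x_{f'}$, then $\chi(x_f)\le\chi(x_{f'})$, so the left side is at most $[y_f-\psi(x_f)-\chi(x_f)]+y_{f'}$. The other case is symmetric.

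(ii) Give $\Pi$ intensity $t\mu\sD$ and each $\Pi_l$ intensity $(1-t)\mu\sD$, and let $Y=-\Pi(r)-\sum_l\Pi_l(\psi_l(r))$. The derivative of $\E M(Y)$ in $t$ is
\[
\mu\,\E\int\Big(M(Y-r(z))-M(Y)-\sum_l\big[M(Y-\psi_l(r(z)))-M(Y)\big]\Big)\,d\sD(z).
\]
It is nonnegative by repeated use of (i).
\end{proof}

\subsection{Proof of Lemma~\ref{lem:sharp}}

Let $q=s/4$ and $N=m'/q$, so that $n\ge N/s^4\ge2N$. For every $l\ge0$ and i.i.d.\ points $z_i$,
\begin{equation}
\label{eq:blocks}
\E\max_f\Big[\sum_{i\le l}\big(R(r_f)-r_f(z_i)\big)\Big]_+\le(l+m)p ,
\end{equation}
because the left side is nondecreasing and subadditive in $l$, and is at most $mp$ for $l=m$.

Choose $\tau_0>0$ with $|r_f|\le\tau_0$ for all $f$. Put $\tau_j=2^{-j}\tau_0$ and choose $J$ with $\tau_J\le p$. The layers of $r_f$ are
\[
r_{jf}=\beta_{\tau_j}(r_f)-\beta_{\tau_{j+1}}(r_f)\quad(0\le j<J),\qquad r_{Jf}=\beta_{\tau_J}(r_f).
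\]
They are nondecreasing functions of $r_f$, they share its sign, and they sum to $r_f$. Also $|r_{jf}|\le\tau_j$. For $j<J$, the layer $r_{jf}$ vanishes unless $\tau_j<2|r_f|$, so
\begin{equation}
\label{eq:layers}
\sum_j\tau_j\,\sD(r_{jf}\ne0)\le4R(|r_f|)+\tau_J\le5p .
\end{equation}

\paragraph{Step 1: duality.}
Let $\theta$ be a random element of $\sF$, given by any Markov kernel from $(T,T')$. Then $\Sym_n(\gamma,c)$ is the maximum over kernels of
\[
\Lambda(\theta,\gamma)=\E\big[c_\theta-\h R_T(\gamma_\theta)\big]+\E\big[(\h R_{T'}-R)(\gamma_\theta)\big].
\]
This is affine in the kernel. It is also affine and weakly continuous in $\gamma$ on the weakly compact convex set $\{-2\tau_0\le\gamma_f\le r_f\}\subset L_2(\sD)^\sF$. By the minimax theorem, it suffices to fix $\theta$ and find $\gamma$ in this set with $\Lambda(\theta,\gamma)\le\Gap_{m'}(r,c)+200sp$.

\paragraph{Step 2: the surrogates.}
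We generate pairs $V_i=(z_i,\xi_i)$ indexed by $i=(j,t)$, with $0\le j\le J$ and $1\le t\le N$, in lexicographic order. The whole sequence is conditionally independent of $(T,T')$ given $\theta$.

Let $\pi_i$ be the law of $\theta$ given the earlier pairs $V_{<i}$, and define the quantile
\[
k_i(z)=\min\big\{x\colon\pi_i\{f\colon r_{jf}(z)\le x\}\ge s\big\}.
\]
Set $\alpha_i(f,z)=1$ if $r_{jf}(z)<k_i(z)$ and $\alpha_i(f,z)=0$ if $r_{jf}(z)>k_i(z)$. On ties, use the common value in $[0,1]$ for which $\sum_f\pi_i(f)\alpha_i(f,z)=s$. Draw a fresh $z_i\sim\sD$, and let $\xi_i$ be Bernoulli with mean $\alpha_i(\theta,z_i)$.

By construction, the pairs $V_i$ are i.i.d.\ with law $\sD\otimes\mathrm{Ber}(s)$, although they depend on $\theta$. Moreover,
\begin{equation}
\label{eq:select}
\xi_i=1\ \Rightarrow\ r_{j\theta}(z_i)\le k_i(z_i),\qquad\qquad r_{j\theta}(z_i)<k_i(z_i)\ \Rightarrow\ \xi_i=1 .
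\end{equation}
Define
\[
\gamma_f=\frac1N\sum_{i=(j,t)}\E\big[\min(r_{jf},k_i)\mid\theta=f\big],
\]
with $\gamma_f=r_f$ if $\Pr[\theta=f]=0$. Then $-2\tau_0\le\gamma_f\le r_f$. Let $v_i=(k_i-r_{j\theta})_+$. Since $\min(r_{j\theta},k_i)=k_i-v_i$ and $v_i\ge0$,
\begin{equation}
\label{eq:three}
\Lambda(\theta,\gamma)\le\E\big[c_\theta-\h R_T(\gamma_\theta)\big]+\frac1N\sum_i\E(\h R_{T'}-R)(k_i)+\frac1N\sum_i\E R(v_i).
\end{equation}
We bound the second and third terms, and then the first.

\paragraph{Step 3: the quantiles carry little information.}
Let $p_j=\E\sD(r_{j\theta}\ne0)$. Let $V^j$ consist of all pairs of levels at most $j$, and put $I_j=I(\theta;V^j)$.

For fixed $z$, the function $f\mapsto\alpha_i(f,z)$ takes values in $[0,1]$ and is constant on $\{f\colon r_{jf}(z)=0\}$. Its variance under $\pi_i$ is therefore at most $\pi_i\{f\colon r_{jf}(z)\ne0\}$. Bounding relative entropy by the $\chi^2$ divergence gives
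\[
I(\theta;V_i\mid V_{<i})\le\frac{p_j}{s(1-s)}\le\frac{2p_j}s .
\]
Thus $I_j\le(2N/s)\sum_{l\le j}p_l$. Since the $\tau_j$ decrease geometrically, \eqref{eq:layers} gives
\begin{equation}
\label{eq:info}
\sum_j\tau_jI_j\le20Np/s .
\end{equation}

If $k_i(z)\ne0$, then $\pi_i\{f\colon r_{jf}(z)\ne0\}\ge\min(s,1-s)=s$. Hence $\E R(k_i^2)\le\tau_j^2p_j/s$. Apply \eqref{eq:dv} to $\varphi=s^2n(\h R_{T'}-R)(k_i)/\tau_j$, using $I(T';V^j)\le I_j$ and $e^x\le1+x+x^2$ for $|x|\le1$:
\[
\E(\h R_{T'}-R)(k_i)\le\tau_j\Big(sp_j+\frac{I_j}{s^2n}\Big).
\]
The second term of \eqref{eq:three} is therefore at most $5sp+20Np/(s^3n)\le25sp$.

\paragraph{Step 4: little mass lies below the quantiles.}
By \eqref{eq:select}, $\E R(v_i)=\E[\xi_i(k_i-r_{j\theta})(z_i)]$. Also
\[
\E[\xi_ik_i(z_i)]=s\E R(k_i)\le s\E R(r_{j\theta})+s\E R(v_i).
\]
Write $x^-=\max(-x,0)$. Summing over $i$ gives
\[
(1-s)\sum_i\E R(v_i)\le sNp+\E\max_f\sum_{i=(j,t)}\xi_i\,r_{jf}^-(z_i).
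\]
Since $1-e^{-2s}\ge s$, the points with $\xi_i=1$ at the different levels can be embedded in independent Poisson processes $\Pi_j$ of intensity $\mu\sD$, where $\mu=2sN\ge m$. Apply Lemma~\ref{lem:ex}(ii) to the pieces $-r_j^-$ and $r_+$, and average out the process attached to $r_+$ by Jensen's inequality. With \eqref{eq:blocks}, we obtain
\[
\E\max_f\sum_j\Pi_j(r_{jf}^-)\le\mu p+\E M(-\Pi(r))\le\mu p+(\mu+m)p+\mu p\le8sNp .
\]
The third term of \eqref{eq:three} is therefore at most $9sp/(1-s)\le12sp$.

\paragraph{Step 5: interpolation.}
Let $u_1,\dots,u_n$ be the points of $T$ in an independent uniformly random order. Let $\zeta_1,\dots,\zeta_N$ be i.i.d.\ $\mathrm{Ber}(q)$, independent of everything else. Start with the vector
\[
X_f=m'c_f-\sum_{t\le N}\zeta_t\,r_f(u_t).
\]
The sum has $K=\sum_t\zeta_t$ i.i.d.\ terms, and $\E|K-m'|\le\sqrt{m'}$. Write
\[
X_f=m'\big(c_f-R(r_f)\big)+\sum_t\zeta_t\big(R(r_f)-r_f(u_t)\big)+(m'-K)R(r_f).
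\]
Given $K$, the expected maximum of the first two terms is nondecreasing in $K$ and equals $m'\Gap_{m'}(r,c)$ at $K=m'$. Using \eqref{eq:blocks} for any excess terms gives
\begin{equation}
\label{eq:start}
\E M(X)\le m'\Gap_{m'}(r,c)+(2\sqrt{m'}+m)p\le m'\big(\Gap_{m'}(r,c)+3sp\big).
\end{equation}

Now go through the indices $i=(j,t)$ in order. At step $i$, let $o_f=(r_{jf}-k_i)_+$ and update
\[
X_f\ \leftarrow\ X_f+\zeta_t\,o_f(u_t)-\xi_i\,o_f(z_i).
\]
By \eqref{eq:select}, $\xi_io_\theta(z_i)=0$. The final vector thus satisfies
\begin{equation}
\label{eq:end}
\E M(X^{\rm fin})\ge\E X^{\rm fin}_\theta=\E\Big[m'c_\theta-\sum_{i=(j,t)}\zeta_t\min(r_{j\theta},k_i)(u_t)\Big]=m'\,\E\big[c_\theta-\h R_T(\gamma_\theta)\big].
\end{equation}

It remains to bound the increase of $\E M(X)$. Just before step $i$, write $X=Y-\zeta_tw(u_t)$, where
\[
w_f=\sum_{l<j}\min(r_{lf},k_{(l,t)})+\sum_{l\ge j}r_{lf}.
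\]
The vector $Y$ and the functions $w$ and $o$ are determined by $U_i=(V_{<i},(u_{t'},\zeta_{t'})_{t'\le N,\,t'\ne t})$. So is the function
\[
P(z)=M(Y)-M(Y-o(z))\in[0,2\tau_j].
\]

If $\zeta_t=0$, the step changes $M(X)$ by exactly $-\xi_iP(z_i)$. Suppose that $\zeta_t=1$. For fixed $z$, both $w_f(z)-o_f(z)$ and $o_f(z)$ are nondecreasing functions of $r_f(z)$. Subtracting $\xi_io(z_i)$ can only lower the maximum, so Lemma~\ref{lem:ex}(i) bounds the change by
\[
M\big(Y-w(u_t)+o(u_t)\big)-M\big(Y-w(u_t)\big)\le P(u_t).
\]
The expected change is therefore at most $q\E P(u_t)-(1-q)\E[\xi_iP(z_i)]$.

For $x\in[0,1]$ we have $e^x\le1+(e-1)x$ and $e^{-x}\le1-(1-1/e)x$. Hence \eqref{eq:dv} gives
\begin{align*}
\E P(u_t)&\le(e-1)\E R(P)+2\tau_jI(u_t;U_i),\\
\E[\xi_iP(z_i)]&\ge(1-1/e)\,s\E R(P)-2\tau_jI(V_i;U_i).
\end{align*}
Since $q(e-1)\le(1-q)(1-1/e)s$, the net coefficient of $\E R(P)$ is nonpositive. The expected change at step $i$ is thus at most $2\tau_j[I(u_t;U_i)+I(V_i;U_i)]$.

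Fix $j$ and let $a_l=I(u_l;V^j,u_1,\dots,u_{l-1})$. The $u_l$ are exchangeable given $V^j$, so $a_l$ is nondecreasing in $l$. They are also independent, so $\sum_{l\le n}a_l=I(u_1,\dots,u_n;V^j)\le I_j$. Therefore $a_N\le I_j/(n-N+1)\le2I_j/n$. Exchangeability gives $I(u_t;U_i)\le a_N$ for each $i=(j,t)$. Since $V_i$ is independent of $V_{<i}$, the chain rule gives
\[
\sum_{t\le N}I(V_i;U_i)\le\sum_{t\le N}I(V_i;u_1,\dots,u_N\mid V_{<i})\le I(V^j;u_1,\dots,u_N)\le Na_N .
\]
By \eqref{eq:info}, the total increase over all steps is at most
\[
\frac{8N}n\sum_j\tau_jI_j\le\frac{160N^2p}{sn}\le160Ns^3p\le160\,m'sp .
\]
With \eqref{eq:start} and \eqref{eq:end}, the first term of \eqref{eq:three} is at most $\Gap_{m'}(r,c)+163sp$. Adding the bounds of Steps 3 and 4 completes the proof. \qed

\subsection{Proof of Theorem~\ref{th:sym}}

We may assume that $\Delta=\Delta_m(\sF)$ is finite and positive and that $\Gap_m(\sF,c)$ is finite. In the other cases $g_f=f$ works.

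\paragraph{Finite families.}
Suppose first that the functions are bounded. Take $\kappa$ from Lemma~\ref{lem:core}, and put $r_f=f-\kappa_f$ and $c'_f=c_f-R(\kappa_f)$. Lemma~\ref{lem:sharp} applies to $(r,c')$ with $p=C\Delta$. Let $\gamma$ be the family it provides and set $g_f=\kappa_f+\gamma_f\le f$. At the sample sizes $m'$ and $n$, the expected uniform deviation of $\kappa$ is at most $Cs\Delta$. Hence
\[
\Sym_n(\sG,c)\le\Sym_n(\gamma,c')+Cs\Delta\le\Gap_{m'}(r,c')+Cs\Delta\le\Gap_m(\sF,c)+Cs\Delta .
\]
Choose $s$ of order $\eta$ so that $Cs\le\eta/2$.

For unbounded functions, apply this result to $\beta_\tau(f)$ and add $f-\beta_\tau(f)$ to the surrogates. Each quantity in the theorem changes by at most $3\sum_fR(|f-\beta_\tau(f)|)$, which tends to zero as $\tau\to\infty$.

\paragraph{Countable families.}
Let $A=\Gap_m(\sF,c)+\eta\Delta$, and let finite subfamilies $\sF_l$ increase to $\sF$. Choose surrogates $g^l$ whose symmetrized bound on $\sF_l$ is at most $A$. Then $c_f-R(g^l_f)\le A$ for $f\in\sF_l$. Thus, for each $f$, the nonnegative functions $f-g_f^l$ are bounded in $L_1$.

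Koml\'os's theorem \cite{Kom} states that an $L_1$-bounded sequence has a subsequence whose Ces\`aro means converge almost everywhere to an integrable limit. Apply it on the product of $\sD$ with a sufficiently fast decaying measure on $\sF$. Since $\Sym_n$ is convex, we may replace each $g^l$ by a convex combination of later terms and assume that $g^l_f\to g_f\le f$ almost everywhere, for every $f$. Fatou's lemma gives $R(g_f)\ge\limsup_lR(g_f^l)$.

Fix $l_0$. Let $Z^l(T,T')$ and $Z(T,T')$ be the suprema over $\sF_{l_0}$ in the definition of $\Sym_n$, for $g^l$ and $g$ respectively. Then $\liminf_lZ^l\ge Z$ almost surely. Also, for any $f\in\sF_{l_0}$,
\[
Z^l(T,T')+Z^l(T',T)\ge2(c_f-R(f)).
\]
Fatou's lemma applied to this sum gives $\E Z\le A$. Let $l_0\to\infty$ and use monotone convergence. \qed

\section{Converse margin bounds -- Covering numbers}
\label{app:cov}

\begin{proof}[Proof of Theorem~\ref{th:cov}(i)]
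Draw $W$, let $S$ consist of $\ell$ uniformly chosen distinct positions, and let $S'$ be the rest. Then $S$ and $S'$ are independent samples and $|S'|\ge n/2$.

Suppose that some $h$, chosen from $S$ alone, satisfies $\h R_S^\rho(h)<c-\gamma n/\ell-t$. By Chebyshev's inequality, with probability at least $1/2$ over $S'$, both $\h R_{S'}(h)\ge a-\eta p$ and $\h R^\rho_{S'}(h)\le2p$. In that case $\h R_W(h)\ge(1-\eta)(a-\eta p)\ge c$ and $\h R^\rho_W(h)\le2p$, so $h\in\sH_W$. Every $k$ that covers $h$ from inside then satisfies
\[
\h R_W(k)\ge c,\qquad\h R_S(k)\le\h R_S^\rho(h)+\gamma n/\ell<c-t .
\]

Fix $W$ and a vector $k$ with $\h R_W(k)\ge c$. Scale $k$ down to mean $c$ and apply the Chernoff bound, which is valid for sampling without replacement \cite{Hoe}. It shows that $\h R_S(k)<c-t$ has probability at most $e^{-\ell t^2/(2c)}$.

If $\Nin\le K$ and an $h\in\sH_W$ as above exists, the random cover gives mass at least $1/K$ to vectors satisfying the two displayed inequalities. By Markov's inequality, this has probability at most $Ke^{-\ell t^2/(2c)}$ given $W$. Accounting for the factor $1/2$ and for the event $\Nin>K$ proves the claim.
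\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:cov}(ii)]
Let $U(W)$ be the average of $\inf_{h\in\sH}\h R^\rho_S(h)$ over all subsamples $S$ of $m$ distinct positions. It is a $U$-statistic with mean $L_m\le p$. Its kernel is nonnegative and has second moment at most $p^2+p/m\le2p^2$. Hoeffding's block representation \cite{Hoe} and the inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ give
\[
\Pr[U(W)<L_m-\eta p]\le e^{-\lfloor n/m\rfloor\eta^2/4}.
\]
Fix $W=(z_1,\dots,z_n)$ outside this event, so that $(1-m/n)U(W)\ge c$. We may assume that $\sH_W$ is nonempty.

For a multiset $A$ of positions, let $\Phi(A)=\min_{h\in\sH_W}\sum_{i\in A}b_h(z_i)$. This function is superadditive, and adding one position increases it by $0$ or $1$. Let $B_j$ consist of the first $j$ positions of a uniformly random ordering, and define
\[
\Psi(A)=\frac1m\sum_{j=0}^{m-1}\E\Phi(A+B_j),\qquad k_A(i)=\Psi(A+\{i\})-\Psi(A)\in[0,1].
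\]
Every vector $k_A$ has enough mass. Indeed, discarding the positions $i\in B_j$ and telescoping over $j$ gives
\[
\h R_W(k_A)\ge\Big(1-\frac mn\Big)\frac{\E\Phi(A+B_m)-\Phi(A)}m\ge\Big(1-\frac mn\Big)\frac{\E\Phi(B_m)}m\ge\Big(1-\frac mn\Big)U(W)\ge c .
\]

Let $N=\lceil16pm/\gamma\rceil$. Draw $N$ independent uniform positions, and retain each one according to a fair coin. Let $A_t$ be the multiset retained among the first $t$ draws. Our random cover is $k=k_{A_t}$, with $t$ uniform in $\{0,\dots,N-1\}$.

Fix $h\in\sH_W$. Let $Q$ be the law of the same procedure, modified so that positions with $b_h=1$ are never retained. Under $Q$, evaluating the minimum in $\Phi$ at $h$ shows that $0\le\Psi(A_t)\le2pm$. Also
\[
\E_Q\big[\Psi(A_{t+1})-\Psi(A_t)\big]=\tfrac12\E_Q\h R_W\big(k_{A_t}(1-b_h)\big).
\]
Summing over $t$ gives $\E_Q\h R_W(k(1-b_h))\le4pm/N\le\gamma/4$.

Let $X$ be the number of draws with $b_h=1$. Its mean is at most $2pN$. By Markov's inequality, with $Q$-probability at least $1/4$, the vector $k$ covers $h$ from inside and $X\le4pN$. On its support, $Q$ has density $2^X$ with respect to the unmodified law. The unmodified procedure therefore covers $h$ with probability at least $2^{-4pN-2}$. Finally, $\gamma\le p$ and $pm\ge1$ give $(4pN+2)\log2\le50p^2m/\gamma$.
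\end{proof}

\section{Converse margin bounds -- Rademacher complexity}
\label{app:rad}

\begin{proof}[Proof of Theorem~\ref{th:rad}]
Choose integers $q_n$ with $\sum_nn^2/q_n\le\e^2/8$. A point consists of a side (left or right), a word $x^{(n)}\in[q_n]^n$ for every $n\ge1$, and a number $t\in[0,1]$. These components are independent and uniform, and the label is always $+1$.

For $n\ge1$ and a matrix $\omega\in[q_n]^{n\times n}$, let $Y_\omega$ consist of the left points whose word $x^{(n)}$ is a row of $\omega$ and the right points whose word $x^{(n)}$ is a column of $\omega$. Let $h_\omega=\rho$ on $Y_\omega$. Outside $Y_\omega$, let $h_\omega=-\rho$ if $t\le\frac12-\e$, and $h_\omega=\rho/2$ otherwise. Let $\sH$ be the set of all $h_\omega$. The margin loss of $h_\omega$ is the indicator of the complement of $Y_\omega$. Since $\sD(Y_\omega)\le\e$,
\[
\tfrac12-2\e\le R(h_\omega)\le\tfrac12-\e .
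\]

(i) Call two points \emph{linked} if, for some $n$, their $n$th words have a symbol in common. Independent points are linked with probability at most $\e^2/8$. By McDiarmid's inequality, with probability at least $1-3e^{-c_\e m}$, the sample contains at most $\e^2m^2/4$ linked pairs and at most $(1+\e)m/2$ points on each side.

Every row of a matrix shares an entry with every column. Hence, if $Y_\omega$ contains $m_1$ left and $m_2$ right sample points, then $m_1m_2\le\e^2m^2/4$. It follows that $\min(m_1,m_2)\le\e m/2$, so $m_1+m_2\le(\frac12+\e)m$. Thus $\h R^\rho_S(h_\omega)\ge\frac12-\e\ge R(h_\omega)$.

(ii) Given $T$ of size $n$, choose $\omega\in[q_n]^{n\times n}$ as follows. Toss a fair coin. On heads, the $i$th row of $\omega$ is the $n$th word of the $i$th point if that point is on the left, and is a fresh uniform word otherwise. On tails, do the same with columns and right points.

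The matrix $\omega$ is uniform and independent of the coin and of the sides. Given $\omega$, the law of each point of $T$ is therefore an equal mixture of $\sD$ and a distribution supported on $Y_\omega$. The surrogate $g_\omega$ is nonpositive on $Y_\omega$, and $T'$ is independent of $\omega$. Hence
\[
\E\h R_T(g_\omega)\le\tfrac12\E R(g_\omega),\qquad\E\h R_{T'}(g_\omega)=\E R(g_\omega)\le1 .
\]
For $1\le\lambda\le2$, this gives
\[
\Sym_n^\lambda(\sG)\ge\frac12-2\e-\Big(1-\frac\lambda2\Big)\E R(g_\omega)\ge\frac{\lambda-1}2-2\e .
\]
Finally, $\Sym_n^\lambda$ is convex and even in $\lambda$, so it is nondecreasing for $\lambda\ge0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:poly}]
Let $\sD$ be uniform on $2N$ atoms grouped into $N=4n$ pairs. Let $\sF$ consist of the indicators of the sets that contain exactly one atom of each pair. Then $\Delta_m\le1/2$. A pair whose two atoms both occur in $S$ contributes at least $1/m$ to every $\h R_S(f)$. Hence
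\[
\Gap_m(\sF,0)\le-\frac Nm\cdot\frac{m(m-1)}{(2N)^2}\Big(1-\frac1N\Big)^{m-2}\le-\frac m{50n}.
\]
It remains to show that $\Sym_n(\sG,0)\ge0$ for every surrogate family.

A given pair contains exactly one of the $2n$ points of $T$ and $T'$ with probability $u=(2n/N)(1-1/N)^{2n-1}\ge n/N$. We choose a random $\theta\in\sF$ pair by pair. In a pair containing exactly one point, with probability $n/(Nu)$ select the occupied atom if the point belongs to $T'$, and the other atom if it belongs to $T$. In all remaining cases select an atom uniformly.

The construction is invariant under swapping the atoms of any pair. So, given $\theta$, the expected mass that $\h R_{T'}-\h R_T$ assigns to an atom is $1/(2N)$ if the atom is selected and $-1/(2N)$ otherwise. Since $g_\theta\le0$ on unselected atoms,
\[
\Sym_n(\sG,0)\ge\E\big[-R(g_\theta)+(\h R_{T'}-\h R_T)(g_\theta)\big]=-\frac1N\E\sum_{z\text{ unselected}}g_\theta(z)\ge0 .\qedhere
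\]
\end{proof}

\end{document}
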